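\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[compress]{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Minimax Sequential Rate-Distortion Trade-offs over Convex Second-Moment Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
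\maketitle

\begin{abstract}
By a theorem of Tanaka, Kim, Parrilo and Mitter, the sequential rate-distortion (SRD) function of a known Gauss-Markov source is the value of a determinant maximization problem. We extend this result to sources that are not known and need not be Gaussian or Markov. We assume that the second-moment matrix of the source lies in a given compact convex set, and that one strictly feasible constraint is placed on the total quadratic distortion. The worst-case SRD function is then again the value of one determinant maximization problem. A single linear sensor and estimator achieve this value on the whole class, to any prescribed accuracy, when the sensor is run at fixed signal-to-noise ratios. For stationary classes we obtain a single-letter formula and nearly optimal time-invariant filters. With shared randomness, one zero-delay code for an entire $n$-dimensional stationary class comes within $0.255n+1$ bits per step of this formula, and the finite-horizon value is the exact limiting rate for many parallel signals. With a separate distortion constraint at each stage, the worst-case problem is NP-hard.
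\end{abstract}

\section{Introduction}

This paper concerns the data-rate needed to reproduce a signal in real time when its statistics are only partly known. An encoder sees $\bx_1,\bx_2,\dots$ one sample at a time, and a decoder must output $\bz_t$ before the next sample arrives. For a given source, the rate of any such system is at least the \emph{sequential rate-distortion} (SRD) function, which is the least directed information from source to reproduction that is compatible with the distortion requirement \cite{GP,TSM}.

The closest earlier result is due to Tanaka, Kim, Parrilo and Mitter \cite[Theorem 1]{TKPM}. For a Gauss-Markov source with known parameters and positive definite noise covariances, they showed that a determinant maximization (max-det) problem yields an optimal linear sensor, to be followed by a Kalman filter. Later work covers feedback control \cite{TEM}, singular noise with an invertible state matrix \cite{TEM,SOC}, partial observations \cite{TEM,SS} and side information \cite{LK}. Derpich and {\O}stergaard \cite{DO} treat scalar stationary Gaussian sources with general spectra by convex optimization over filters. Coding bounds for general sources are given in \cite{ACK}. In these works the law of the source is available to the designer.

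Without the causality requirement, classes of sources have long been studied \cite{Sak,Poor}. Malik, Kargin, Kostina and Hassibi \cite{MKKH} obtained linear matrix inequality (LMI) formulations for Wasserstein balls around a Gaussian law. A non-causal encoder, however, can inspect all the data and announce its statistics before coding. A zero-delay encoder cannot, although its best first message depends on how the first sample is correlated with later ones. Zero-delay schemes for individual sequences such as \cite{LL} compete with a restricted family of quantizers rather than with the SRD function.

We consider all sources whose second-moment matrix lies in a compact convex set, under one strictly feasible constraint on the total quadratic distortion. Our main result (Theorem~\ref{thm:main}) expresses the worst-case SRD function as one max-det problem. It also shows that knowledge of the future statistics has no value in the worst case: fixed linear filters suffice, if each sensor noise variance is kept proportional to the power of the signal it corrupts. Theorem~\ref{thm:stat} gives the stationary version, for arbitrary multivariate spectra. Theorem~\ref{thm:code} turns the filters into codes that use shared randomness and depend on the class only.

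The theorem of \cite{TKPM} permits one distortion constraint per stage. We retain this feature for known Gaussian sources but not for uncertain ones, where it makes the problem NP-hard (Proposition~\ref{prop:stage}).

Several tools are borrowed. Predictive and noise-feedback loops, including loops with a fixed signal-to-noise ratio (SNR), were optimized for known spectra in \cite{ZKE,DSQG,DO}. The reduction to linear policies for Gaussian sources follows \cite{TSM,TKPM}. The change of covariance in Lemma~\ref{lem:conv} is modeled on the duality of multiple-access and broadcast channels \cite{VJG}, and the passage to stationary problems uses shift averaging, as in \cite{Kim}. Our quantizers use dithering \cite{ZF}, backward gain adaptation \cite{Jay} and rejection sampling on the sphere \cite{ASCR}. To our knowledge, the minimax theorems and their max-det form are new.

Section~\ref{sec:form} states the problem. Section~\ref{sec:sep} establishes a separation principle, and Section~\ref{sec:sdp} derives the max-det problem. Section~\ref{sec:stat} treats stationary classes, and Section~\ref{sec:app} discusses coding and control. Longer proofs are in the appendices.

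{\bf Notation:} Random variables are bold and logarithms are natural. Subscripts $s,t$ refer to stages, and $i,j,l$ to scalar coordinates of stacked vectors. We write $X^+$ for the pseudoinverse, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|x\|_\Theta^2=x^\top\Theta x$. Standard facts on entropy and mutual information \cite{CT} are used freely.

\section{Problem Formulation}
\label{sec:form}

A one-stage example shows the main difficulty. Suppose that $\bx\in\R^2$ is only known to satisfy $\frac12\E\bx_1^2+\frac14\E\bx_2^2\le1$, and that $\E\|\bx-\bz\|^2\le1$ is required. The source $\mathcal N(0,\diag(1,2))$ belongs to this class and needs rate $\frac12\log8$. Its optimal policy is
\[
\bz_1=\tfrac12(\bx_1+\bv_1),\qquad \bz_2=\tfrac34(\bx_2+\bv_2),
\]
with independent Gaussian noises of variances $1$ and $2/3$. This policy is not robust. On $\mathcal N(0,\diag(2,0))$, which is also in the class, its distortion is $9/8$.

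Now keep the gains, but fix the ratios $\E\bx_i^2/\E\bv_i^2$ at $1$ and $3$. On every source in the class, the information is then at most $\frac12\log8$ and the distortion is $\frac12\E\bx_1^2+\frac14\E\bx_2^2\le1$. Two features of this example will carry over to the sequential problem.
\begin{itemize}
\item {\bf Fact 1:} At fixed SNRs, the rate bound does not depend on the source, and the distortion bound is linear in its second moments.
\item {\bf Fact 2:} One such design matches the optimal performance for a least favorable Gaussian source.
\end{itemize}

\subsection{Minimax SRD problem}

Let $\bx_t\in\R^{n_t}$ and $\bz_t\in\R^{k_t}$ for $t=1,\dots,T$, where $n_t,k_t\ge0$. Stack them into $\bx\in\R^d$ and $\bz\in\R^k$, and write $\bx^t=(\bx_1,\dots,\bx_t)$. A \emph{policy} is a sequence of stochastic kernels $q(dz_t|x^t,z^{t-1})$. The reproduction does not influence the source, so the directed information satisfies
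\[
\sum_{t=1}^T I(\bx^t;\bz_t|\bz^{t-1})=I(\bx;\bz).
\]
Fix a matrix $G\in\R^{k\times d}$. The SRD function of a source with law $p$ is
\begin{equation}
R_p(D)=\inf\big\{I(\bx;\bz):\ \E\|G\bx-\bz\|^2\le D\big\},
\label{eq:srd}
\end{equation}
where the infimum is over policies. The criterion $\sum_t\E\|\bx_t-\bz_t\|^2_{\Theta_t}$ corresponds to $G=\diag(\Theta_t^{1/2})$, after $\bz_t$ is replaced by $\Theta_t^{1/2}\bz_t$. Other choices of $G$ describe prediction or delayed reproduction. Hidden variables can be placed in a last stage with $k_T=0$.

Let $\cS$ be a nonempty compact convex set of positive semidefinite $d\times d$ matrices. Let $\mathcal P$ be the set of all laws with $\E\bx\bx^\top\in\cS$. Our object of study is
\[
\text{{\bf (P-MSRD):}}\qquad \sup_{p\in\mathcal P}R_p(D).
\]
Here the policy may be tailored to $p$, so this value is a lower bound for any design that must serve the whole class.

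Let $\cK$ be the space of $k\times d$ matrices whose blocks satisfy $K_{st}=0$ for $s<t$. Put
\[
\varphi(\Lambda)=\max_{\Sigma\in\cS}\Tr(\Lambda\Sigma),\qquad
D_{\min}=\inf_{K\in\cK}\varphi\big((G-K)^\top(G-K)\big).
\]
Strict feasibility means $D>D_{\min}$. For $G\in\cK$, and in particular for weighted mean-square error, it just means $D>0$.

\subsection{Fixed-SNR sensor design problem}

A \emph{design} consists of $F\in\cK$ and lower triangular $d\times d$ matrices $C$ and $B$ such that
\begin{equation}
F^\top F+B^\top B\preceq I,\qquad \beta_i\triangleq B_{ii}>0 .
\label{eq:design}
\end{equation}
Given a noise vector $\bv$, it produces a sensor output, an estimate and a prediction residual:
\begin{equation}
\by=C\bx+\bv,\qquad \bz=F\by,\qquad \be=B\by .
\label{eq:loop}
\end{equation}
In coordinates,
\begin{equation}
\be_i=\bu_i+\beta_i\bv_i,\qquad
\bu_i\triangleq\beta_i(C\bx)_i+\sum_{j<i}B_{ij}\by_j ,
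\label{eq:u}
\end{equation}
and $\bu_i$ involves only the noises $\bv_j$ with $j<i$.

By (\ref{eq:design}), $\beta_i\le1$. If $\beta_i=1$, then column $i$ of $F$ and the off-diagonal part of column $i$ of $B$ vanish, so $\by_i$ affects neither $\bz$ nor any other residual. Let $J=\{i:\beta_i<1\}$, and set $\bv_i=0$ for $i\notin J$. The \emph{fixed-SNR policy} of the design uses independent noises, independent of $\bx$, with
\begin{equation}
\bv_i\sim\mathcal N(0,\sigma_i^2),\qquad
\sigma_i^2=\frac{\E\bu_i^2}{1-\beta_i^2},\qquad i\in J .
\label{eq:snr}
\end{equation}
The channel from $\bu_i$ to $\be_i$ thus has SNR $\beta_i^{-2}-1$. The source law enters only through the current powers $\E\bu_i^2$. Section~\ref{sec:app} removes this dependence as well.

\section{Sensor-estimator separation principle}
\label{sec:sep}

The first lemma is the general form of Fact 1.

\begin{lemma}
\label{lem:ach}
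Let $(C,F,B)$ be a design, and let $\bx$ be any square-integrable source.
\begin{itemize}
\item[(i)] If $\bv$ is square-integrable and $\E(\bv|\bx)=0$, then
\begin{align}
\E\|G\bx-\bz\|^2&=\E\|(G-FC)\bx\|^2+\E\|F\bv\|^2,\label{eq:split}\\
\E\|F\bv\|^2&\le\E\|BC\bx\|^2+\E\|\bv\|^2-\E\|\be\|^2.\label{eq:energy}
\end{align}
\item[(ii)] The fixed-SNR policy satisfies
\[
I(\bx;\bz)\le-\log\det B,\qquad
\E\|G\bx-\bz\|^2\le\E\|(G-FC)\bx\|^2+\E\|BC\bx\|^2 .
\]
\end{itemize}
\end{lemma}

The second lemma shows that, on a Gaussian source, the performance of any policy can be put in a matching form. The matrices $K$ and $M$ will play the roles of $FC$ and $(BC)^\top BC$.

\begin{lemma}
\label{lem:conv}
Let $\bx\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq0$, and consider any policy with finite information and distortion. For every $\eta>0$ there are $K\in\cK$ and a $d\times d$ matrix $M\succ0$ such that
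\begin{align*}
\tfrac12\log\det(I+KM^{-1}K^\top)&\le I(\bx;\bz)+\eta,\\
\Tr\big(((G-K)^\top(G-K)+M)\Sigma\big)&\le\E\|G\bx-\bz\|^2+\eta .
\end{align*}
\end{lemma}

The proofs are in Appendices~\ref{app:ach} and~\ref{app:conv}. The left side of the first inequality does not contain $\Sigma$, and the left side of the second is linear in $\Sigma$. This is what allows the worst case to be taken inside a convex program.

\section{SDP-based synthesis}
\label{sec:sdp}

\subsection{Minimax SRD problem as a max-det problem}

Call $(K,\Omega,\Pi)$ an \emph{admissible triple} if
\begin{equation}
K\in\cK,\qquad \Pi\succ0,\qquad
\begin{bmatrix}I-\Pi&K\\K^\top&\Omega\end{bmatrix}\succeq0 .
\label{eq:lmi}
\end{equation}
Its \emph{cost} is $-\frac12\log\det\Pi\ge0$, and its \emph{distortion matrix} is
\begin{equation}
\Lambda=G^\top G-G^\top K-K^\top G+\Omega
=(G-K)^\top(G-K)+(\Omega-K^\top K).
\label{eq:Lambda}
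\end{equation}
Admissible triples form a convex set, on which the cost is convex and $\Lambda$ is affine. They satisfy $\Omega\succeq K^\top K$.

For $K\in\cK$ and $M\succ0$, the choice
\begin{equation}
\Omega=K^\top K+M,\qquad \Pi=I-K\Omega^{-1}K^\top=(I+KM^{-1}K^\top)^{-1}
\label{eq:fromM}
\end{equation}
is admissible. Its cost and $\Tr(\Lambda\Sigma)$ are the left sides in Lemma~\ref{lem:conv}. If $D>D_{\min}$, then a suitable $K$ and $M=\delta I$ with small $\delta$ give $\varphi(\Lambda)<D$. We fix such a triple and call it the \emph{Slater triple}.

\begin{lemma}
\label{lem:factor}
Every admissible triple yields a design with
\[
-\log\det B\le-\tfrac12\log\det\Pi,\qquad
(G-FC)^\top(G-FC)+(BC)^\top BC=\Lambda .
\]
\end{lemma}

\begin{IEEEproof}
Cholesky elimination starting from the last index gives $\Omega=C^\top C$, where $C$ is lower triangular and each row either vanishes or has a positive diagonal entry. By (\ref{eq:lmi}), the rows of $K$ lie in the row space of $C$. Hence $K=FC$ for a unique $F$ whose columns vanish at the indices of the zero rows of $C$.

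If $F_{lj}$ is the last nonzero entry in row $l$ of $F$, then $K_{lj}=F_{lj}C_{jj}\ne0$. Therefore $F\in\cK$. The matrix $C\Omega^+C^\top$ projects onto the coordinates of the nonzero rows of $C$, so
\[
FF^\top=K\Omega^+K^\top\preceq I-\Pi .
\]
Thus $I-F^\top F\succ0$. Write it as $B^\top B$, with $B$ lower triangular and $B_{ii}>0$. Then $(\det B)^2=\det(I-FF^\top)\ge\det\Pi$ and $(BC)^\top BC=\Omega-K^\top K$.
\end{IEEEproof}

These lemmas give the main result.

\begin{theorem}
\label{thm:main}
Let $\cS$ be nonempty, compact and convex, and let $D>D_{\min}$. Let $R^*(D)$ be the value of the max-det problem
\begin{subequations}
\label{eq:main}
\begin{align}
\inf_{K\in\cK,\ \Omega,\ \Pi\succ0}\quad&-\tfrac12\log\det\Pi\\
\text{s.t.}\quad&\begin{bmatrix}I-\Pi&K\\K^\top&\Omega\end{bmatrix}\succeq0,\\
&\Tr\big((G^\top G-G^\top K-K^\top G+\Omega)\Sigma\big)\le D\quad\text{for all }\Sigma\in\cS .
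\label{eq:robust}
\end{align}
\end{subequations}
\begin{itemize}
\item[(i)] $\max_{p\in\mathcal P}R_p(D)=R^*(D)$, and a zero-mean Gaussian law attains the maximum.
\item[(ii)] Each feasible point of (\ref{eq:main}) gives one design whose fixed-SNR policy has, for every $p\in\mathcal P$, distortion at most $D$ and directed information at most $-\frac12\log\det\Pi$.
\item[(iii)] If $\cS$ contains a positive definite matrix, the infimum in (\ref{eq:main}) is attained.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Part (ii) follows from Lemmas~\ref{lem:ach}(ii) and~\ref{lem:factor}. It gives $R_p(D)\le r\triangleq R^*(D)$ for all $p\in\mathcal P$. The Slater triple shows that $r<\infty$.

For (i) we may assume $r>0$. Let $\mathcal A$ be the set of distortion matrices of admissible triples with cost less than $r$. This set is convex, and it is nonempty because $(0,0,I)$ is admissible. By the definition of $r$, every $\Lambda\in\mathcal A$ has $\varphi(\Lambda)>D$. We use the minimax theorem \cite{Sion}: for a separately continuous bilinear function on two convex sets, with the maximizing variable in a compact set, $\inf\max=\max\inf$. It provides $\Sigma^*\in\cS$ such that
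\begin{equation}
\Tr(\Lambda\Sigma^*)\ge D\qquad\text{for all }\Lambda\in\mathcal A .
\label{eq:sep}
\end{equation}

Suppose that some policy for $\mathcal N(0,\Sigma^*)$ has distortion at most $D$ and information $r'<r$. For each $\eta>0$, Lemma~\ref{lem:conv} and (\ref{eq:fromM}) give a triple with cost at most $r'+\eta$ and $\Tr(\Lambda\Sigma^*)\le D+\eta$. Let the Slater triple have cost $c_0$ and $\varphi(\Lambda)=D-\delta_0$. Form the convex combination in which the Slater triple has weight $\lambda$. Its cost is at most $r'+\eta+\lambda c_0$, and it satisfies $\Tr(\Lambda\Sigma^*)\le D+\eta-\lambda\delta_0$. Taking first $\lambda$ and then $\eta$ small contradicts (\ref{eq:sep}). This proves (i).

For (iii), both terms on the right of (\ref{eq:Lambda}) are positive semidefinite. Constraint (\ref{eq:robust}) for one $\Sigma\succ0$ therefore bounds $K$ and $\Omega$. Since $\Pi\preceq I$, a bound on the cost keeps the eigenvalues of $\Pi$ away from zero. The feasible sublevel sets are thus compact.
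\end{IEEEproof}

\begin{remark}
If $\cS$ is described by strictly feasible LMIs, possibly with auxiliary variables, conic duality turns (\ref{eq:robust}) into finitely many LMIs \cite{BN}. For example, suppose that $\cS=\{\Sigma\succeq0:\Tr(E_j\Sigma)\le b_j,\ j=1,\dots,m\}$ is compact and contains a positive definite matrix. Then (\ref{eq:robust}) becomes
\[
\Lambda\preceq\sum\nolimits_j\mu_jE_j,\qquad \sum\nolimits_j\mu_jb_j\le D,\qquad \mu_j\ge0 .
\]
This covers confidence intervals on the variances and on any chosen correlations, with the remaining correlations left free.
\end{remark}

\subsection{State-space sources with uncertain noise}

Problem (\ref{eq:main}) has a dense LMI of order $k+d$. If the dynamics are known and only the noise is uncertain, it reduces to a program with the stage-wise structure of \cite{TKPM}. Let
\[
\bx_1=\bw_1,\qquad \bx_{t+1}=A_t\bx_t+\bw_{t+1},
\]
where $\E\bw_s\bw_t^\top=0$ for $s\ne t$. Assume that the sequence of matrices $W_t=\E\bw_t\bw_t^\top$ ranges over a nonempty compact convex set $\mathcal W$. The noises need not be Gaussian or independent, and $A_t$ and $W_t$ may be singular.

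\begin{corollary}
\label{cor:dual}
Let $\Theta_t\succ0$ and $D>0$. Under the constraint $\sum_t\E\|\bx_t-\bz_t\|_{\Theta_t}^2\le D$, the worst-case SRD function equals
\begin{subequations}
\label{eq:adj}
\begin{align}
\inf\quad&\tfrac12\sum\nolimits_{t=1}^T(\log\det S_t-\log\det P_t)\\
\text{s.t.}\quad&0\prec P_t\preceq S_t,\qquad \max_{W\in\mathcal W}\sum\nolimits_t\Tr(W_tP_t)\le D,
\end{align}
\end{subequations}
where $S_T=\Theta_T$ and $S_t=A_t^\top P_{t+1}A_t+\Theta_t$ for $t<T$.
\end{corollary}

\begin{IEEEproof}
Since $\bx^t$ and $\bw^t$ determine each other, apply Theorem~\ref{thm:main} to the source $\bw$. The blocks of $G\in\cK$ are $G_{st}=\Theta_s^{1/2}A_{s-1}\cdots A_t$ for $s\ge t$, and (\ref{eq:robust}) reads $\max_{W}\sum_t\Tr(W_t\Lambda_{tt})\le D$. Let $\bxi\sim\mathcal N(0,I)$ and $\bq=G^\top\bxi$. Then $\bq_T=\Theta_T^{1/2}\bxi_T$ and $\bq_t=A_t^\top\bq_{t+1}+\Theta_t^{1/2}\bxi_t$.

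Given a feasible triple, set $\hat\bq=K^\top\bxi+\bg$ with independent $\bg\sim\mathcal N(0,\Omega-K^\top K)$. Then $\mathrm{Cov}(\bq-\hat\bq)=\Lambda$ and $\mathrm{Cov}(\bxi|\hat\bq)\succeq\Pi$. Put $P_t=\mathrm{Cov}(\bq_t|\hat\bq_t,\dots,\hat\bq_T)\preceq\Lambda_{tt}$. As $\bxi_t$ is independent of $(\bq_{t+1},\hat\bq_{t+1},\dots,\hat\bq_T)$, we have $S_t=\mathrm{Cov}(\bq_t|\hat\bq_{t+1},\dots,\hat\bq_T)\succeq P_t$. By the chain rule,
\[
-\tfrac12\log\det\Pi\ge I(\bxi;\hat\bq)\ge\sum_t I(\bq_t;\hat\bq_t|\hat\bq_{t+1},\dots,\hat\bq_T)=\tfrac12\sum_t\log\frac{\det S_t}{\det P_t}.
\]
In particular $P_t\succ0$, so $\{P_t\}$ is feasible for (\ref{eq:adj}) with no larger cost.

Conversely, let $\{P_t\}$ be feasible. Observe $\bq_T,\dots,\bq_1$ through linear sensors with independent Gaussian noises and information matrices $P_t^{-1}-S_t^{-1}$. The Kalman estimates have error covariances $P_t$. They have the form $\hat\bq=K^\top\bxi+\bg$, with $K\in\cK$ and $\bg$ independent of $\bxi$. Taking $\Omega=\mathrm{Cov}(\hat\bq)$ and $\Pi=\mathrm{Cov}(\bxi|\hat\bq)$ gives a feasible triple. Its cost $I(\bxi;\hat\bq)$ is at most the information in the sensor outputs, which is the objective of (\ref{eq:adj}).
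\end{IEEEproof}

Problem (\ref{eq:adj}) is the covariance program of \cite[Section IV]{TKPM} for the adjoint system, and the conversion to LMIs given there applies to it. For a known Gaussian source with $W_t,\Theta_t\succ0$, it follows that the total-distortion SRD function is unchanged when time is reversed and $(A_t,W_t,\Theta_t)$ is replaced by $(A_t^\top,\Theta_t,W_t)$.

\subsection{Stage-wise distortion constraints}

We now replace the constraint in (\ref{eq:srd}) by $\E\|(G\bx)_t-\bz_t\|^2\le D_t$ for every $t$. Part (i) below is elementary, and is included to cover the setting of \cite{TKPM}. Part (ii) explains the restriction in Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:stage}
\begin{itemize}
\item[(i)] Let $\bx\sim\mathcal N(0,\Sigma)$, where $\Sigma=HH^\top$ and $H$ has full column rank. The least information under stage-wise constraints is the infimum of $-\frac12\log\det\Pi$ over $K\in\cK$, $Z$ and $\Pi\succ0$ such that
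\[
\begin{bmatrix}I-\Pi&H^\top K^\top\\KH&Z\end{bmatrix}\succeq0,\qquad
\Tr\big(G\Sigma G^\top-G\Sigma K^\top-K\Sigma G^\top+Z\big)_{tt}\le D_t\quad\text{for all }t .
\]
\item[(ii)] Computing the worst case over $\mathcal P$ under stage-wise constraints is NP-hard, even for scalar stages, $G=I$, $D_t=1$ and a polytope $\cS$ of diagonal matrices given by linear inequalities.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
(i) Given a policy, take $K$ and $Z=\E\bz\bz^\top$ as in Appendix~\ref{app:conv}. The lower bound is (\ref{eq:gauss}). Conversely, the policy $\bz=K\bx+\bg$ with independent $\bg\sim\mathcal N(0,Z-K\Sigma K^\top)$ attains equality in (\ref{eq:gauss}).

(ii) Given a graph on $\{1,\dots,T\}$, let $\cS$ consist of the diagonal matrices with $0\le\Sigma_{tt}\le2$ and $\Sigma_{ss}+\Sigma_{tt}\le2$ for every edge $st$. The Gaussian source with covariance $\Sigma$ needs information $\frac12\sum_t\log\max\{1,\Sigma_{tt}\}$. This much suffices for every source with these second moments. Indeed, take $\bz_t=0$ if $\Sigma_{tt}\le1$, and otherwise $\bz_t=(1-1/\Sigma_{tt})(\bx_t+\bv_t)$ with Gaussian noise at SNR $\Sigma_{tt}-1$.

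The stages with $\Sigma_{tt}>1$ form an independent set. Conversely, we may put $\Sigma_{tt}=2$ on any independent set and $0$ elsewhere. The worst case is therefore $\frac12\log2$ times the independence number, which is NP-hard to compute \cite{Karp}.
\end{IEEEproof}

\section{Stationary problems}
\label{sec:stat}

Let $\bx_t\in\R^n$, $t\ge1$, be wide-sense stationary, with autocorrelation $\Gamma_\tau=\E\bx_{t+\tau}\bx_t^\top$. Let $\cG$ be a nonempty convex set of autocorrelation sequences that is compact under pointwise convergence. Let $\mathcal P_\infty$ be the class of all such sources with $\Gamma\in\cG$. We do not assume that a spectral density exists. For a fixed matrix $G_0$, define
\[
R_p^\infty(D)=\inf\Big\{\limsup_{T\to\infty}\tfrac1TI(\bx^T;\bz^T):\
\limsup_{T\to\infty}\tfrac1T\sum_{t=1}^T\E\|G_0\bx_t-\bz_t\|^2\le D\Big\}.
\]

The variables are now trigonometric polynomials $X(\omega)=\sum_\tau X_\tau e^{\mathrm i\tau\omega}$ with real matrix coefficients. Put $\langle X,\Gamma\rangle=\sum_\tau\Tr(X_\tau\Gamma_\tau^\top)$. Let $R_\infty^*(D)$ be the value of
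\begin{subequations}
\label{eq:stat}
\begin{align}
\inf\quad&-\frac1{4\pi}\int_{-\pi}^{\pi}\log\det\Pi(\omega)\,d\omega\\
\text{s.t.}\quad&K_\tau=0\ \ (\tau<0),\qquad \Pi(\omega)\succ0,\qquad
\begin{bmatrix}I-\Pi(\omega)&K(\omega)\\K(\omega)^*&\Omega(\omega)\end{bmatrix}\succeq0\quad\text{for all }\omega,
\label{eq:statlmi}\\
&\langle\Lambda,\Gamma\rangle\le D\quad\text{for all }\Gamma\in\cG,
\end{align}
\end{subequations}
where $\Lambda=G_0^\top G_0-G_0^\top K-K^*G_0+\Omega$. Let $R_T^*$ denote the value of (\ref{eq:main}) for horizon $T$, with $G=\diag(G_0,\dots,G_0)$ and $\cS=\{[\Gamma_{s-t}]_{s,t\le T}:\Gamma\in\cG\}$.

\begin{theorem}
\label{thm:stat}
For $\cG$ as above and every $D>0$,
\[
\max_{p\in\mathcal P_\infty}R_p^\infty(D)=R_\infty^*(D)
=\lim_{T\to\infty}\frac{R_T^*(TD)}T=\inf_{T\ge1}\frac{R_T^*(TD)}T,
\]
and a stationary Gaussian source attains the maximum. For every $\eta>0$ there are stable, causal, time-invariant filters $C,F,B$ of finite order whose fixed-SNR policy has average distortion at most $D$ and information rate at most $R^*_\infty(D)+\eta$ for every $p\in\mathcal P_\infty$.
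\end{theorem}

The proof is in Appendix~\ref{app:stat}. When $\cG$ has one element, (\ref{eq:stat}) is a single-letter variational formula for the SRD function of an arbitrary zero-mean stationary Gaussian vector process.

\section{Applications and related works}
\label{sec:app}

\subsection{Universal zero-delay source coding}

Let the encoder and decoder share randomness that is independent of the source. At stage $t$ the encoder, having seen the source up to time $t$, sends a word from a binary prefix code. The prefix code may depend on the shared randomness and on earlier words. The decoder then outputs $\bz_t$. We measure lengths in nats, and a code may depend on the class but not on the source.

In the setting of Section~\ref{sec:stat}, consider codes whose average distortion is at most $D$ for every $p\in\mathcal P_\infty$. Let $R_\infty^{\rm op}(D)$ be the infimum, over these codes, of the worst-case expected length per stage. Time averages are upper limits as before.

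In the setting of Section~\ref{sec:form}, consider $N$ signals coded in parallel. They are the columns of a random matrix ${\bf X}\in\R^{d\times N}$, about which we know only that $\frac1N\E{\bf X}{\bf X}^\top\in\cS$. The columns may be dependent, and ${\bf X}$ may be deterministic. Consider codes with $\frac1N\E\|G{\bf X}-{\bf Z}\|^2\le D$ for all such ${\bf X}$. Let $R^{\rm op}(N,D)$ be the infimum of their worst-case expected total length, divided by $N$.

\begin{theorem}
\label{thm:code}
With shared randomness, the following hold.
\begin{itemize}
\item[(i)] Under the assumptions of Theorem~\ref{thm:stat},
\[
R^*_\infty(D)\le R_\infty^{\rm op}(D)\le R^*_\infty(D)+\frac n2\log\frac{\pi e}6+\log2 .
\]
\item[(ii)] Under the assumptions of Theorem~\ref{thm:main}, $R^{\rm op}(N,D)\ge R^*(D)$ for all $N$, and $\lim_{N\to\infty}R^{\rm op}(N,D)=R^*(D)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:code}. The gap in (i) consists of the scalar space-filling loss and one bit for prefix coding. These are the same two losses that appear in \cite{DO,SOC} for a known source.

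\subsection{Networked control theory}

Consider a known linear plant whose state is observed by the encoder and whose input $a$ is chosen by the decoder. The encoder can recover past disturbances. Let $\bx$ stack the initial state and the disturbances, and write the finite-horizon quadratic cost as $\|P\bx+Qa\|^2$ with $Q^\top Q\succ0$. Factor $Q^\top Q=\Delta^\top\Delta$ with $\Delta$ lower triangular. Completing the square gives
\[
\|P\bx+Qa\|^2=\|\Delta a+\Delta^{-\top}Q^\top P\bx\|^2+\|(I-QQ^+)P\bx\|^2 .
\]
This is a distortion of the form (\ref{eq:srd}) in the variable $\Delta a$. The last term belongs to an initial stage with no observation, at which our codes output zero.

Theorem~\ref{thm:code}(ii) therefore gives the limiting minimum rate per plant for $N$ copies of the plant, for any cost level $D>D_{\min}$. The disturbances may be correlated in time and have uncertain law, provided that they are independent of the shared randomness. The choice $\cS=\{\Sigma\succeq0:\Tr\Sigma\le1\}$ and $D=\gamma^2$ turns (\ref{eq:robust}) into the $H_\infty$-type constraint $\Lambda\preceq\gamma^2I$. The directed-information problem for known white Gaussian disturbances was solved in \cite{TEM}.

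\section{Conclusion}

Under one strictly feasible quadratic distortion constraint, the max-det characterization of the SRD function extends from a known Gauss-Markov source to any compact convex second-moment class. The separation into a linear sensor and a linear estimator also extends, once the sensor is specified by its SNRs. Our results do not cover nonconvex classes or sources that react to the transmitted messages.

\appendices

\section{Proof of Lemma~\ref{lem:ach}}
\label{app:ach}

(i) Cross terms between $\bx$ and $\bv$ have zero mean. This gives (\ref{eq:split}), and also $\E\|\be\|^2=\E\|BC\bx\|^2+\E\|B\bv\|^2$. By (\ref{eq:design}), $\|F\bv\|^2\le\|\bv\|^2-\|B\bv\|^2$. Together these give (\ref{eq:energy}).

(ii) For $i\in J$, (\ref{eq:u}) and (\ref{eq:snr}) give
\[
\E\be_i^2=\E\bu_i^2+\beta_i^2\sigma_i^2=\sigma_i^2=\E\bv_i^2 .
\]
For $i\notin J$ we have $\bv_i=0$. Hence $\E\|\bv\|^2\le\E\|\be\|^2$, and (i) gives the distortion bound.

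The estimate $\bz$ is a function of $(\by_i)_{i\in J}$. For $i\in J$, let $\by_{<i}$ collect the $\by_j$ with $j\in J$ and $j<i$. Given $\by_{<i}$, the variables $\by_i$ and $\be_i$ determine each other, and $\bu_i$ is a function of $\bx$. Thus
\[
I(\bx;\bz)\le\sum_{i\in J}I(\bx;\be_i|\by_{<i}).
\]
If $\sigma_i=0$, then $\be_i=0$ and the corresponding term vanishes. Otherwise it is at most
\[
h(\be_i)-h(\beta_i\bv_i)\le\tfrac12\log\frac{\sigma_i^2}{\beta_i^2\sigma_i^2}=-\log\beta_i .
\]
Summing over $J$ gives $I(\bx;\bz)\le-\log\det B$.

\section{Proof of Lemma~\ref{lem:conv}}
\label{app:conv}

Choose $K\in\cK$ so that $(K\bx)_t$ is the linear least-squares estimate of $\bz_t$ from $\bx^t$, and put $\bg=\bz-K\bx$. By causality, $\E(\bx|\bx^t,\bz^t)=\E(\bx|\bx^t)$. The right side is linear in $\bx^t$ because $\bx$ is Gaussian. Therefore $\E\bg_t\bx^\top=\E[\bg_t\,\E(\bx|\bx^t)^\top]=0$. With $V_0=\E\bg\bg^\top$, we obtain $Z\triangleq\E\bz\bz^\top=K\Sigma K^\top+V_0$ and
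\begin{equation}
\E\|G\bx-\bz\|^2=\Tr\big((G-K)^\top(G-K)\Sigma\big)+\Tr V_0 .
\label{eq:dist}
\end{equation}
Write $\bx=H\bw$, with $H$ of full column rank and $\bw$ standard Gaussian. The error of the best linear estimate of $\bw$ from $\bz$ has second-moment matrix $I-H^\top K^\top Z^+KH$. The Gaussian maximum-entropy bound gives
\begin{equation}
I(\bx;\bz)=h(\bw)-h(\bw|\bz)\ge-\tfrac12\log\det(I-H^\top K^\top Z^+KH).
\label{eq:gauss}
\end{equation}

Let $\delta=\eta/(k+d)$ and $V=V_0+\delta I$. Adding independent $\mathcal N(0,\delta I)$ noise to $\bz$ cannot increase the information. Applying (\ref{eq:gauss}) to this noisy output gives $I(\bx;\bz)\ge\frac12\log\det(I+V^{-1}K\Sigma K^\top)$. By continuity there is $\tilde\Sigma\succ\Sigma$ with
\begin{equation}
\tfrac12\log\det(I+V^{-1}K\tilde\Sigma K^\top)\le I(\bx;\bz)+\eta .
\label{eq:tilde}
\end{equation}

Take a compact singular value decomposition $K\tilde\Sigma^{1/2}=U_1SU_2^\top$, with empty factors if $K=0$. Put $X=U_1^\top V^{-1}U_1$ and
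\[
M=\tilde\Sigma^{-1/2}\big(U_2X^{-1}U_2^\top+\delta(I-U_2U_2^\top)\big)\tilde\Sigma^{-1/2}\succ0 .
\]
Then $KM^{-1}K^\top=U_1SXSU_1^\top$, and so
\[
\det(I+KM^{-1}K^\top)=\det(I+SXS)=\det(I+V^{-1}K\tilde\Sigma K^\top).
\]
With (\ref{eq:tilde}), this is the first claim. Since $X^{-1}\preceq U_1^\top VU_1$,
\[
\Tr(M\Sigma)\le\Tr(M\tilde\Sigma)\le\Tr X^{-1}+\delta d\le\Tr V+\delta d=\Tr V_0+\eta .
\]
With (\ref{eq:dist}), this is the second claim.

\section{Proof of Theorem~\ref{thm:stat}}
\label{app:stat}

Call a solution of (\ref{eq:statlmi}) a stationary triple. The constant triple (\ref{eq:fromM}) with $K=G_0$ and $M=\delta I$ has $\Lambda=\delta I$. For small $\delta$ it serves as the Slater triple.

\emph{From finite horizons to stationary triples.} For a matrix $X$ with $T\times T$ blocks, put
\[
\hat X(\omega)=\frac1T\sum_{s,t}X_{st}e^{\mathrm i(s-t)\omega}=E_\omega^*XE_\omega ,
\]
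where $E_\omega$ denotes the isometry with blocks $T^{-1/2}e^{-\mathrm it\omega}I$ of the appropriate size. If $(K,\Omega,\Pi)$ is admissible for horizon $T$, then $(\hat K,\hat\Omega,\hat\Pi)$ is a stationary triple with distortion matrix $\hat\Lambda$, and
\begin{equation}
\langle\hat\Lambda,\Gamma\rangle=\tfrac1T\Tr\big(\Lambda\,[\Gamma_{s-t}]_{s,t\le T}\big).
\label{eq:avg1}
\end{equation}
Jensen's inequality, applied to each eigenvector of $\hat\Pi(\omega)$, gives $\log\det\hat\Pi(\omega)\ge\Tr(E_\omega^*(\log\Pi)E_\omega)$. After integration,
\begin{equation}
-\frac1{4\pi}\int\log\det\hat\Pi\,d\omega\le-\frac1{2T}\log\det\Pi .
\label{eq:avg2}
\end{equation}
Hence $R_\infty^*(D)\le R_T^*(TD)/T$ for every $T$.

\emph{From stationary triples to filters.} Mix a nearly optimal point of (\ref{eq:stat}) with the Slater triple, giving the latter a small positive weight. The result has cost $c\le R^*_\infty(D)+\eta$ and $\max_{\cG}\langle\Lambda,\Gamma\rangle<D$. It also has $\Omega-K^*K\succ0$ at every frequency, because this expression is matrix concave in $(K,\Omega)$.

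By the spectral factorization theorem \cite{KSH}, a positive definite trigonometric polynomial with real matrix coefficients equals $Y(e^{\mathrm i\omega})^*Y(e^{\mathrm i\omega})$ for a real matrix polynomial $Y$ that is nonsingular on the closed unit disc. Multiplying $Y$ on the left by an orthogonal matrix, we can make its constant coefficient lower triangular with positive diagonal. Factor in this way
\[
\Omega=C^*C,\qquad \Omega-K^*K=L^*L,
\]
and put $F=KC^{-1}$ and $B=LC^{-1}$. These filters are stable and causal, and $F^*F+B^*B=I$. The constant coefficient $B_0=L_0C_0^{-1}$ is lower triangular with positive diagonal. The mean value property of $\log|\det C|$ and $\log|\det L|$ gives
\[
-\log\det B_0=-\frac1{4\pi}\int\log\det(I-K\Omega^{-1}K^*)\,d\omega\le c .
\]

Let $C^{[T]},F^{[T]},B^{[T]}$ be the block Toeplitz matrices of these filters on $T$ stages. A compression of an isometry is a contraction, so they satisfy (\ref{eq:design}). By causality, $F^{[T]}C^{[T]}=K^{[T]}$ and $B^{[T]}C^{[T]}=L^{[T]}$, and the fixed-SNR policies for different $T$ are consistent. By Lemma~\ref{lem:ach}(ii), the information over $T$ stages is at most $Tc$ and the distortion is at most
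\begin{equation}
\E\|(G-K^{[T]})\bx^T\|^2+\E\|L^{[T]}\bx^T\|^2=T\langle\Lambda,\Gamma\rangle+O(1).
\label{eq:fir}
\end{equation}
The error term is uniform over $\cG$, since $K$ and $L$ are polynomials and $\Gamma_0$ is bounded. This proves the assertion about filters, and shows that $R_p^\infty(D)\le R_\infty^*(D)$. For large $T$ the right side of (\ref{eq:fir}) is below $TD$, so Theorem~\ref{thm:main}(i) gives $R_T^*(TD)\le Tc$. The last two equalities of the theorem follow.

\emph{A least favorable source.} Assume $r=R^*_\infty(D)>0$. Each map $\Gamma\mapsto\langle\Lambda,\Gamma\rangle$ is continuous on $\cG$. As in (\ref{eq:sep}), there is $\Gamma^*\in\cG$ such that $\langle\Lambda,\Gamma^*\rangle\ge D$ for every stationary triple of cost less than $r$.

Suppose that the zero-mean Gaussian source with autocorrelation $\Gamma^*$ has a policy with rate $r'<r$ and average distortion at most $D$. For any $\eta>0$, apply Lemma~\ref{lem:conv} on a sufficiently long horizon, followed by (\ref{eq:fromM}), (\ref{eq:avg1}) and (\ref{eq:avg2}). This gives a stationary triple with cost at most $r'+\eta$ and $\langle\Lambda,\Gamma^*\rangle\le D+\eta$. Mixing with the Slater triple yields the same contradiction as in Theorem~\ref{thm:main}.

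\section{Proof of Theorem~\ref{thm:code}}
\label{app:code}

\emph{Lower bounds.} The expected total length up to any stage is at least the entropy of the messages given the shared randomness. It is therefore at least the mutual information between source and reproduction. For (i), apply this to the least favorable source of Theorem~\ref{thm:stat}.

For (ii), let the columns $\bx^{(j)}$ of ${\bf X}$ be independent copies of the least favorable source of Theorem~\ref{thm:main}, and let ${\bf j}$ be an independent uniform column index. Then
\[
I({\bf X};{\bf Z})\ge\sum\nolimits_jI(\bx^{(j)};\bz^{(j)})\ge N\,I(\bx^{({\bf j})};\bz^{({\bf j})}).
\]
The last pair is generated by a policy with distortion at most $D$, in which the index, the other columns and the shared randomness act as independent randomization. Its mutual information is thus at least $R^*(D)$.

For the upper bounds, we replace each channel from $\bu_i$ to $\be_i$, $i\in J$, by an unbiased quantizer, and define $\bv_i=(\be_i-\bu_i)/\beta_i$. From the $\be_i$ with $i\in J$, both ends recover the corresponding $\by_i$ recursively by (\ref{eq:loop}), and hence $\bz$. Each $\bv_i$ will have zero mean given the source and the randomness used earlier, so Lemma~\ref{lem:ach}(i) applies. Square integrability follows by induction over the coordinates.

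\emph{Upper bound in (i).} Use the filters of Appendix~\ref{app:stat}, of cost $c$, and fix $\epsilon\in(0,\frac12]$. Consider one of the $n$ components for which $\beta=(B_0)_{ii}<1$, and let $\bu_t,\be_t,\bv_t$ denote its scalar signals. Both ends maintain
\[
{\bf s}_1=1,\qquad {\bf s}_{t+1}=(1-\epsilon){\bf s}_t+\epsilon\be_t^2 .
\]
Let $b=\sqrt{12}\,\beta$, and let $\boldsymbol\zeta_t$ be a fresh shared variable, uniform on $[0,1)$. Let $\be_t$ be the point of $b\sqrt{{\bf s}_t}(\mathbb Z+\boldsymbol\zeta_t)$ nearest to $\bu_t$. The error is conditionally uniform on a centered interval of length $b\sqrt{{\bf s}_t}$. So $\bv_t$ has conditional mean zero and conditional variance ${\bf s}_t$, and
\[
\sum_{t=1}^T(\E\bv_t^2-\E\be_t^2)=\frac{1-\E{\bf s}_{T+1}}\epsilon .
\]
Sum this over the components with $\beta<1$. The other components contribute nonpositive terms to $\E\|\bv\|^2-\E\|\be\|^2$. By (\ref{eq:split}) and (\ref{eq:energy}), the total distortion exceeds (\ref{eq:fir}) by at most $n/\epsilon$, so the average distortion is at most $D$. Since the left side of (\ref{eq:energy}) is nonnegative, we also get, for each component,
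\begin{equation}
\E{\bf s}_{T+1}\le n+\epsilon\,\E\|L^{[T]}\bx^T\|^2=O(T).
\label{eq:sbound}
\end{equation}

Define the probability density $f(\xi)=\kappa_\epsilon^{-1}(1-\epsilon+\epsilon\xi^2)^{-1/(2\epsilon)}$. The unnormalized function decreases to $e^{(1-\xi^2)/2}$ as $\epsilon\downarrow0$, so $\kappa_\epsilon\downarrow\sqrt{2\pi e}$. Assign to the lattice point $\be_t$ the probability
\[
\frac{b\,f(\be_t/\sqrt{{\bf s}_t})}{\nu(\boldsymbol\zeta_t)},\qquad
\nu(\zeta)=\sum_{m\in\mathbb Z}b\,f(b(m+\zeta)).
\]
Its negative logarithm is
\[
\log\frac{\kappa_\epsilon}{\sqrt{12}\,\beta}+\frac1{2\epsilon}\log\frac{{\bf s}_{t+1}}{{\bf s}_t}+\log\nu(\boldsymbol\zeta_t).
\]
The last term has nonpositive mean because $\E\nu(\boldsymbol\zeta_t)=1$. The middle terms telescope, and by (\ref{eq:sbound}) the mean of their sum is at most $O(\log T)$.

At each stage, use one Shannon code for the product of these distributions over the components. This adds at most $\log2$ per stage. For every source in the class, the rate is therefore at most $c+n\log(\kappa_\epsilon/\sqrt{12})+\log2$. Let $\epsilon$ and $\eta$ tend to zero.

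\emph{Upper bound in (ii).} Mixing with the Slater triple, choose a triple with $\varphi(\Lambda)<D$ and cost at most $R^*(D)+\eta$. Fix its design from Lemma~\ref{lem:factor}. The signals $\bu_i,\be_i,\bv_i$ are now vectors in $\R^N$.

For $i\in J$, write $\beta=\beta_i$ and $\rho=\sqrt{1-\beta^2}$. An input $u$ with unit direction $\bar u$ (arbitrary if $u=0$) is quantized as follows.
\begin{itemize}
\item From a fresh shared sequence of independent uniform unit vectors, select the first vector ${\bf c}$ with $\langle{\bf c},\bar u\rangle\ge\rho$. By symmetry, $\E{\bf c}=\mu\bar u$, where $\mu\ge\rho$ depends only on $N$ and $\rho$.
\item Independently, round $\|u\|$ at random and without bias to an adjacent multiple ${\bf a}$ of $\beta\rho$.
\item Send the index of ${\bf c}$ and the integer $1+{\bf a}/(\beta\rho)$. The output is $\be={\bf a}{\bf c}/\mu$.
\end{itemize}
Then $\E\be=u$ and $\rho^2\E\|\be\|^2\le\E{\bf a}^2\le\|u\|^2+\beta^2\rho^2/4$. For $\bv=(\be-u)/\beta$ this gives
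\[
\E\|\bv\|^2-\E\|\be\|^2=\frac{\rho^2\E\|\be\|^2-\|u\|^2}{\beta^2}\le\frac14 .
\]
Summing Lemma~\ref{lem:ach}(i) over the columns, we obtain
\[
\E\|G{\bf X}-{\bf Z}\|^2\le\Tr(\Lambda\,\E{\bf X}{\bf X}^\top)+d/4\le N\varphi(\Lambda)+d/4,
\]
which is at most $ND$ for large $N$.

It remains to bound the length. Let $\upsilon_N$ be the volume of the unit ball in $\R^N$, so that $\upsilon_N\le2\upsilon_{N-1}$. The acceptance cap projects onto a ball of radius $\beta$ in $\R^{N-1}$. Its probability is therefore at least $\beta^{N-1}\upsilon_{N-1}/(N\upsilon_N)\ge\beta^N/(2N)$, and the index has mean at most $2N\beta^{-N}$. Each $\bu_i$ is a fixed linear combination of the rows of ${\bf X}$ and of earlier quantizer outputs. By induction, $\E\|\bu_i\|^2=O(N)$ uniformly over the class, so the second integer has mean $O(\sqrt N)$.

Elias' prefix code \cite{Elias} represents an integer $m\ge1$ with at most $\log_2m+2\log_2(1+\log_2m)+1$ bits, which is a concave function of $m$. By Jensen's inequality, the expected total length in nats is at most
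\[
-N\log\det B+O(\log N)\le N(R^*(D)+\eta)+O(\log N).
\]
Divide by $N$, let $N\to\infty$, and then let $\eta\to0$.

\end{document}
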